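# ALL CORRELATIONS FOR THE CIRCULAR DYSON BROWNIAN MOTION MODEL WITH POISSON INITIAL CONDITIONS

Claude

*Autonomous unpublished manuscript*

> The log-gas on a circle is started from independent uniform positions and evolves by Dyson's Brownian dynamics, at any fixed $\beta>0$. The correlation between any number $n$ of initial particles and one particle at time $\tau$ is evaluated in the thermodynamic limit. It is proportional to the density of an isolated $n$-particle Dyson gas convolved with a Lorentzian. For any number of particles at any number of times the thermodynamic limit is shown to exist, and the Fourier transforms of the density cumulants are given by an explicit series of elementary integrals. At all finite times the series converges absolutely in $L^1$ on bounded sets of wave numbers, and for small wave numbers it does so uniformly in time. It follows that at finite times the structure function is an entire function of $|k|$, and that the Gaussian fluctuation conjectures of Forrester and Nagao hold for Schwartz test functions.

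## 1 Introduction

In Dyson's model [1], the joint density $p$ of $N$ particles on a circle of length $L$ evolves according to

$$
\frac{\partial p}{\partial\tau}=\sum_{j=1}^N\frac{\partial}{\partial x_j}\Big(\frac{\partial W}{\partial x_j}+\frac1\beta\frac{\partial}{\partial x_j}\Big)p,\qquad W=-\sum_{j<l}\log|e^{2\pi ix_l/L}-e^{2\pi ix_j/L}|. \tag{1.1}
$$

We impose Poisson initial conditions, $p=L^{-N}$ at $\tau=0$. The thermodynamic limit is $N\to\infty$ with $\rho=N/L$ fixed. For $\beta=1,2,4$ it models the passage of a spectrum from Poisson to random matrix statistics, as happens when an integrable quantum system is made chaotic.

Forrester and Nagao [2] studied the correlation $\rho^T_{(n,1)}$ between $n$ particles at time $0$ and one particle at time $\tau$. They wrote it for finite $N$ as a sum of Jack polynomials. They obtained its thermodynamic limit for $n=1$, and for $n=2$ when $0<\beta\le2$ or $\beta=4$, with cancellations in the sum forcing a separate treatment of each case. They also conjectured that scaled linear statistics at two times are jointly Gaussian.

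Exact results with two or more particles at positive times have, to our knowledge, been confined to special couplings. The case $\beta=2$ was treated in [3, 4, 5], and Datta and Kunz [6] gave integral representations of the equal time generating functions for $\beta=1,2$. For general $\beta$ there is a hierarchy of equations for the correlations [7], and a hydrodynamic approximation [8]. For $\beta\ge1$ the infinite dynamics has been constructed from regular initial data [9, 10].

Here we treat all the correlations, for all $\beta>0$. In Section 2 we obtain $\rho^T_{(n,1)}$ in closed form for every $n$ (Theorem 1). In Section 3 we allow any number of particles at any number of times (Theorem 2). The result there is a convergent series rather than a closed form, and it specifies the correlations as measures, through their Fourier transforms. Section 4 deals with asymptotics (Theorem 3) and proves the conjectures of [2] for Schwartz test functions (Theorem 4). The estimate responsible for convergence is proved in the Appendix.

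## 2 Density-density correlation

### 2.1 Formalism

The Langevin equations for (1.1), and their counterpart on the line, are

$$
dx_j=\sqrt{\tfrac2\beta}\,dB_j+\frac\pi L\sum_{l\ne j}\cot\frac{\pi(x_j-x_l)}L\,d\tau,\qquad
dY_j=\sqrt{\tfrac2\beta}\,dB_j+\sum_{l\ne j}\frac{d\tau}{Y_j-Y_l}. \tag{2.1}
$$

By [11], for every $\beta>0$ and every weakly ordered initial configuration, each system has a unique strong solution which stays ordered, and whose drift terms are integrable in time.

Put

$$
h=2\pi/L,\qquad \mathbb Z_h=h\mathbb Z\setminus\{0\},\qquad p_q=\sum_je^{iqx_j}.
$$

With $z_j=e^{ihx_j}$ and $\vartheta_j=z_j\partial/\partial z_j$, the generator on the circle is

$$
\mathcal G_N=-h^2\Big(\frac1\beta\sum_j\vartheta_j^2+\frac12\sum_{j<l}\frac{z_j+z_l}{z_j-z_l}(\vartheta_j-\vartheta_l)\Big).
$$

Its action on power sums is well known [12]. From the identity $\frac{z+w}{z-w}(z^a-w^a)=z^a+w^a+2\sum_{i=1}^{a-1}z^iw^{a-i}$ and complex conjugation,

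$$
\mathcal G_Np_q=-\omega(q)p_q-\frac{|q|}2\,h\sum_{\substack{q'+q''=q\\ q'q''>0}}p_{q'}p_{q''},\qquad
\omega(q)=\pi\rho|q|+\Big(\frac1\beta-\frac12\Big)q^2. \tag{2.2}
$$

The product rule then gives, with $p_0=N$,

$$
\mathcal G_N\prod_ip_{q_i}=\sum_i(\mathcal G_Np_{q_i})\prod_{l\ne i}p_{q_l}-\frac2\beta\sum_{i<j}q_iq_j\,p_{q_i+q_j}\prod_{l\ne i,j}p_{q_l}. \tag{2.3}
$$

We regard (2.2) and (2.3) as defining $\mathcal G_N$ on polynomials in independent symbols $p_q$, $q\in\mathbb Z_h$. Since $\sum|q_i|$ never increases, each polynomial $F$ lies in a finite-dimensional invariant subspace. By Itô's formula, the mean of $F$ after time $\tau$ is $e^{\tau\mathcal G_N}F$ evaluated at the starting configuration.

### 2.2 Explicit formulas

Let $1\le n<N$ and $\tau>0$. Let $R(x;\tau)$ be the density at time $\tau$ when $n$ particles start at $x^{(0)}=(x^{(0)}_1,\dots,x^{(0)}_n)$ and the rest are independent and uniform. The correlation of [2] is

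$$
\rho^T_{(n,1)}(x^{(0)};x;\tau)=\frac{N!}{(N-n)!\,L^n}\big(R(x;\tau)-\rho\big).
$$

Fix $k>0$ in $\mathbb Z_h$. The monomials with all $q_i>0$ and $\sum q_i=k$ span an invariant subspace, on which $N$ enters only through the term $\pi\rho|q|$ in $\omega$. On this subspace, at fixed $L$, we therefore have $\mathcal G_N=\mathcal G_n-\pi(N-n)k/L$. Hence

$$
e^{\tau\mathcal G_N}p_k=e^{-\pi(N-n)k\tau/L}\,e^{\tau\mathcal G_n}p_k .
$$

The right side, evaluated on $N$ particles, is a polynomial in $z_1,\dots,z_N$. As observed in [2], averaging such a polynomial over $z_{n+1},\dots,z_N$ sets these variables to zero. This turns each $p_q$ into the power sum of $n$ particles.

Let $X(\tau)$ be the $n$-particle process on the same circle, started at $x^{(0)}$. Treating $k<0$ by conjugation and summing the Fourier series, we obtain

$$
R(x;\tau)-\rho=\frac1L\sum_{k\in\mathbb Z_h}e^{-\pi(N-n)|k|\tau/L}\;\mathbb E\sum_{j=1}^ne^{ik(X_j(\tau)-x)}. \tag{2.4}
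$$

Now let $N\to\infty$ with $n$ and $x^{(0)}$ fixed. The kernel $L^{-1}\sum_ke^{-\pi(N-n)|k|\tau/L+iky}$ is uniformly bounded, and tends locally uniformly to $\rho\tau/(y^2+(\pi\rho\tau)^2)$.

Drive $X$ and the $n$-particle line process $Y$ by the same Brownian motions, from the same ordered starting point, and write $X_{ji}=X_j-X_i$. The function $\phi(y)=(\pi/L)\cot(\pi y/L)$ decreases on $(0,L)$, and $|\phi(y)-1/y|\le2/L$ on $(0,L/2]$. So, as long as $Y_n-Y_1\le L/2$,

$$
\frac12\frac d{d\tau}|X-Y|^2=\sum_{i<j}(X_{ji}-Y_{ji})\Big(\phi(X_{ji})-\frac1{Y_{ji}}\Big)\le\frac2L\sum_{i<j}|X_{ji}-Y_{ji}|.
$$

Thus $|X(\tau)-Y(\tau)|=O(1/L)$ with probability tending to one, and we may pass to the limit in (2.4). This proves the following.

**Theorem 1.** *For all $\beta>0$, $n\ge1$, $\tau>0$ and $x^{(0)}\in\mathbb R^n$, the thermodynamic limit of $\rho^T_{(n,1)}$ is*

$$
\rho^T_{(n,1)}(x^{(0)};x;\tau)=\rho^n\,\mathbb E\sum_{j=1}^n\frac{\rho\tau}{(x-Y_j(\tau))^2+(\pi\rho\tau)^2}, \tag{2.5}
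$$

*where $Y$ is the $n$-particle Dyson process on the line started at $x^{(0)}$.*

The unspecified particles therefore act only through a Lorentzian broadening, much as Cauchy disorder does in Lloyd's model [13]. The mean in (2.5) is an explicit $n$-fold integral, since the symmetrised density of $Y(\tau)$ is [14]

$$
\frac1Z\,e^{-\beta(|y|^2+|x^{(0)}|^2)/4\tau}\;{}_0\mathcal F_0^{(2/\beta)}\Big(\frac{\beta x^{(0)}}{2\tau};y\Big)\prod_{i<j}|y_j-y_i|^\beta .
$$

Here ${}_0\mathcal F_0^{(2/\beta)}$ is the hypergeometric function of two sets of variables, and $Z$ is the normalisation for $x^{(0)}=0$.

### 2.3 The case $n=2$

Put $v=\tau/\beta$, $\bar x=(x_1^{(0)}+x_2^{(0)})/2$ and $y_0=|x_1^{(0)}-x_2^{(0)}|/2$. The midpoint of $Y_1,Y_2$ is Gaussian with variance $v$. Half their distance is an independent Bessel process of dimension $\beta+1$, taken at time $v$. So for every $\beta>0$,

$$
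\rho^T_{(2,1)}=\frac{2\rho^2}\pi\int_0^\infty e^{-\pi\rho k\tau-k^2v/2}\,H(k)\cos k(x-\bar x)\,dk, \tag{2.6}
$$

where

$$
H(k)=\int_0^\infty\frac yv\Big(\frac y{y_0}\Big)^{(\beta-1)/2}e^{-(y^2+y_0^2)/2v}\,I_{(\beta-1)/2}\Big(\frac{yy_0}v\Big)\cos ky\,dy .
$$

When $y_0=0$ this becomes $H(k)=e^{-k^2v/2}\,{}_1F_1(-\beta/2;1/2;k^2v/2)$. For $\beta=2$ and $y_0=0$, one integration by parts brings the formula of [2] to the form (2.6).

## 3 The general correlation

Let $\mathcal N_\tau$ be the counting measure of the configuration at time $\tau$, extended periodically to $\mathbb R$. With $\hat f(k)=\int f(x)e^{-ikx}dx$, set

$$
\xi_\tau(f)=\int f\,d\mathcal N_\tau-\rho\int f\,dx=\frac1L\sum_{k\in\mathbb Z_h}\hat f(k)\,p_k(\tau).
$$

Call $f$ *band-limited* if $\hat f$ is smooth and compactly supported.

We will compute $\mathbb E\prod_{a=1}^m\xi_{\tau_a}(f_a)$ for arbitrary times $T=\tau_1\ge\dots\ge\tau_m\ge0$. The correlation $\rho_{(n,n')}$ between $n$ initial particles and $n'$ particles at time $\tau$ is a special case. One takes $n$ of the times equal to $0$ and $n'$ equal to $\tau$, and removes the self-terms in the usual way.

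### 3.1 Diagrams

Begin with $m$ open lines, labelled $1,\dots,m$. A *diagram* $\Gamma$ consists of a sequence of $r\ge0$ operations on open lines, followed by a partition of the lines still open into blocks, called *roots*. Each line $e$ carries a non-zero wave number $q_e$, equal to $k_a$ on line $a$. The operations are as follows.

| operation | lines closed | lines opened | constraint | weight $w$ |
|---|---|---|---|---|
| split | $q$ | ordered pair $q',q''$ | $q'+q''=q$, $q'q''>0$ | $-\lvert q\rvert/2$ |
| join | unordered pair $q',q''$ | $q$ | $q=q'+q''$ | $-2q'q''/\beta$ |
| cap | unordered pair $q',q''$ | none | $q'+q''=0$ | $-2q'q''/\beta$ |

The wave numbers in each root must add to zero.

Time runs backwards through a diagram. Line $a$ opens at time $\tau_a$, the operations take place at times $t_1>\dots>t_r>0$, and the roots close their lines at time $0$. Let $d_e$ be the opening time of $e$ minus its closing time. Define

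$$
I_\Gamma(q)=\prod_{v=1}^rw_v\int_{\substack{t_1>\dots>t_r>0\\ \text{all }d_e\ge0}}\ \prod_ee^{-\omega(q_e)d_e}\,dt_1\cdots dt_r , \tag{3.1}
$$

and put $I_\Gamma(q)=0$ if a constraint fails or some $q_e$ vanishes. Write $s,J,c$ for the numbers of splits, joins and caps, and $b$ for the total number of caps and roots.

By the Markov property, $\mathbb E\prod_ap_{k_a}(\tau_a)$ is the initial mean of

$$
e^{\tau_m\mathcal G_N}p_{k_m}\cdots e^{(\tau_2-\tau_3)\mathcal G_N}p_{k_2}\,e^{(\tau_1-\tau_2)\mathcal G_N}p_{k_1}.
$$

Expand each exponential in its Duhamel series about the diagonal part $-\sum\omega(q_i)$. These series converge absolutely, because the spaces are finite-dimensional. By (2.2) and (2.3), the off-diagonal terms are exactly the three operations, with an extra factor $h$ for a split and $N$ for a cap.

The initial mean of a monomial is found by grouping equal particle labels:

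$$
\mathbb E\prod_ip_{q_i}(0)=\sum_{\text{set partitions }\mathcal P}N(N-1)\cdots(N-|\mathcal P|+1)\prod_{B\in\mathcal P}\mathbf 1\Big(\sum_{i\in B}q_i=0\Big).
$$

This supplies the roots. So, whenever the $\hat f_a$ are bounded and compactly supported,

$$
\mathbb E\prod_{a=1}^m\xi_{\tau_a}(f_a)=\frac1{(2\pi)^m}\sum_\Gamma\theta_\Gamma\,h^{m+s}N^b\sum_qI_\Gamma(q)\prod_a\hat f_a(k_a). \tag{3.2}
$$

All wave numbers, including the $k_a$, are summed over $\mathbb Z_h$. The factor $\theta_\Gamma=\prod_{0\le i<b-c}(1-i/N)$ lies in $[0,1]$ and tends to $1$.

Expansions in splits and joins have been used for traces of fixed powers of unitary Brownian motion [15], and diagram formulas for all $\beta$ are known at the soft edge [16]. The difficulty in (3.2) is that $p_k$ has degree of order $N$, so diagrams of every size survive in the limit.

### 3.2 Convergence

Restrict to $|k_a|\le\kappa$ for all $a$, and put

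$$
K=m\kappa,\qquad\sigma=\sqrt{K^2+\pi\rho K},\qquad\lambda=250(\sigma+K/\beta).
$$

A *schedule* is a decomposition $r=r_1+\dots+r_m$ into non-negative integers. It is read as: open line 1, perform $r_1$ operations, open line 2, perform $r_2$ operations, and so on. A diagram is compatible with the schedule if no line is closed before it is opened.

Let $Q_v$ be the sum of $|q_e|$ over the lines open just before operation $v$. No operation increases this sum, so $Q_v\le K$. In the Appendix we prove that, for all $N$ and $r$,

$$
\sum_{\text{schedules}}\ \sum_{\text{compatible }\Gamma}h^{m+s}N^b\sum_{q:\ |k_a|\le\kappa}\ \prod_{v=1}^r\frac{|w_v|}{Q_v}\ \le\ (250\sigma)^m\lambda^r . \tag{3.3}
$$

Let $D_r$ be the sum of $h^{m+s}N^b|I_\Gamma(q)|$ over all diagrams with $r$ operations and all $q$ with $|k_a|\le\kappa$. Divide the domain in (3.1) according to schedules, $r_a$ being the number of $t_v$ in $(\tau_{a+1},\tau_a)$, with $\tau_{m+1}=0$.

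Each part has volume at most $T^r/r!$. Since $\omega(q)\ge-q^2/2$, the integrand is at most $e^{K^2T/2}$. Using $Q_v\le K$ and (3.3), we get

$$
D_r\le(250\sigma)^m\,e^{K^2T/2}\,\frac{(\lambda KT)^r}{r!}. \tag{3.4}
$$

If $K\le\pi\rho$, then $\omega(q_e)\ge\pi\rho|q_e|/2$. The integrand is then at most $\prod_ve^{-\pi\rho Q_v\delta_v/2}$, where $\delta_v$ is the time between operation $v$ and the preceding step of the schedule. Integrating over the $\delta_v$ gives a bound independent of the times,

$$
D_r\le(250\sigma)^m\Big(\frac{2\lambda}{\pi\rho}\Big)^r,\qquad K\le\pi\rho . \tag{3.5}
$$

For $K\le K_0:=10^{-6}\min(1,\beta)\rho$, the ratio $2\lambda/\pi\rho$ is at most $1/2$ and is $O(K^{1/2})$.

### 3.3 The thermodynamic limit

View $\Gamma$ as a graph whose edges are its $m+2s+J$ lines. Its $m+s+J+b$ vertices are the starting points of lines $1,\dots,m$, the operations and the roots. If it is connected, it has $\ell=s-b+1$ independent cycles.

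In that case the linear constraints force $k_1+\dots+k_m=0$. Their solutions are parametrised by $k_1,\dots,k_{m-1}$ and the wave numbers on the $\ell$ lines outside a spanning tree. Every other wave number is an integer combination of these. Moreover,

$$
h^{m+s}N^b=(2\pi\rho)^b\,h^{m-1+\ell}.
$$

For band-limited $f_a$, the term $\Gamma$ in (3.2) is therefore a Riemann sum. Its integrand is bounded, has compact support, and is continuous off finitely many hyperplanes, so the sum tends to the integral. The same parametrisation applies to each component of a disconnected diagram. By (3.4), the limit in (3.2) may be taken term by term.

A general diagram amounts to a partition of $\{1,\dots,m\}$, a connected diagram for each block, and a shuffle of their operations. Summing over shuffles factorises (3.1). Hence the limiting cumulants are the sums over connected diagrams.

To pass to other test functions, take a band-limited $\chi\ge0$ with $\hat\chi$ supported in $[-1,1]$ and $\chi\ge1$ on $[0,K_0]$. Apply (3.2) and (3.5) with $m$ even, $\kappa=K_0/m$, equal times, and every $f_a$ equal to $\chi(\kappa(\cdot-y))$. Since $\|\hat f_a\|_\infty=O(m)$, the $L^m$ norm of $\mathcal N_\tau([y,y+1])$ is at most $Cm$. Consequently

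$$
\|\xi_\tau(f)\|_{L^m}\le Cm\sum_{y\in\mathbb Z}\ \sup_{[y,y+1]}|f|, \tag{3.6}
$$

with $C$ depending only on $\beta$ and $\rho$.

In the norm on the right, band-limited functions approximate every Schwartz function and every continuous function of compact support. So all joint moments converge for these functions too. By (3.6) the limiting moments determine their distribution, which gives convergence in law. We have proved our main result.

**Theorem 2.** *Let $\beta,\rho>0$ and $\tau_1,\dots,\tau_m\ge0$. In the thermodynamic limit, $\mathcal N_{\tau_1},\dots,\mathcal N_{\tau_m}$ converge jointly in law, and all their correlation measures converge vaguely. For $m\ge2$ and band-limited $f_a$, the limiting joint cumulant of $\xi_{\tau_1}(f_1),\dots,\xi_{\tau_m}(f_m)$ is*

$$
\int_{k_1+\dots+k_m=0}S_m(k)\prod_{a=1}^m\hat f_a(k_a)\,\frac{dk_1\cdots dk_{m-1}}{(2\pi)^{m-1}},
$$

*where*

$$
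S_m(k)=\rho\sum_{\Gamma\ \mathrm{connected}}(2\pi\rho)^{b-1}\int I_\Gamma(q)\,d^\ell q . \tag{3.7}
$$

*These cumulants determine the limit. For every $\kappa>0$, the series converges absolutely in $L^1$ of the region $\max|k_a|\le\kappa$, the terms with $r$ operations being bounded in total by the right side of (3.4). If $m\kappa\le K_0$, it converges geometrically and uniformly over all times, by (3.5).*

As a check, take $m=2$, $k_1=k$ and $\tau_2=0$. Line 2 goes directly to a root. All other lines have the sign of $k$, so there is one root and no cap. Whatever the open wave numbers $q_i$ may be, the diagonal rate and the total weight of the next operation add up to

$$
-\sum_i\omega(q_i)-\frac12\sum_iq_i^2-\frac2\beta\sum_{i<j}q_iq_j=-\pi\rho|k|-\frac{k^2}\beta .
$$

Hence $S_2=\rho\,e^{-\pi\rho|k|\tau_1-k^2\tau_1/\beta}$, which is the $n=1$ result of [2].

## 4 Discussion

### 4.1 Asymptotics

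Consider first (2.5), with $x^{(0)}$ fixed and $\tau$ bounded away from zero. Put $\zeta=x+i\pi\rho\tau$. Since $|Y|^2$ is a multiple of a squared Bessel process, $\mathbb E|Y(\tau)|^4=O(\tau^2)$. Thus $Y_j/\zeta\to0$ in probability as $|\zeta|\to\infty$. Also $|\zeta|^2/|\zeta-Y_j|^2\le(1+|Y_j|/\pi\rho\tau)^2$ is bounded in $L^2$. It follows that for all $n$ and $\beta$,

$$
\rho^T_{(n,1)}(x^{(0)};x;\tau)\sim\frac{n\rho^{n+1}\tau}{x^2+(\pi\rho\tau)^2},\qquad|x|+\tau\to\infty . \tag{4.1}
$$

This was found in [2] for $n=1$, and for two coincident initial points when $\beta\le2$.

We turn to the structure function $S(k;\tau,\tau')=S_2(k,-k)$, where now both times may be positive. It is real and even in $k$.

*Pointwise convergence.* For a connected diagram and a schedule, $\int\prod_v(|w_v|/Q_v)\,d^\ell q$ is a constant times $|k|^\gamma$, where $\gamma=\ell+J+c\le r$. Its value at $|k|=\kappa$ is $(\gamma+1)/K$ times its integral over $|k|\le\kappa$. Now let $N\to\infty$ in (3.3). We see that the terms of $S(k)$ with $r$ operations obey (3.4) and (3.5) pointwise, with $K=2|k|$ and an extra factor $(r+1)/K$.

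*Analyticity.* For $k>0$, rescale all wave numbers by $k$. Each term becomes a power of $k$ times an integral of $e^{-Ak-Bk^2}$, with $A$ and $B$ bounded independently of $\Gamma$. This is entire in $k$. For complex $k$ the first pointwise bound persists, with $e^{K^2T/2}$ replaced by $e^{C(1+|k|^2)}$. Hence $S(k)=\Sigma(|k|)$, where $\Sigma$ is entire and $|\Sigma(k)|\le Ce^{C|k|^2}$.

*Small $k$.* By the second pointwise bound, the diagrams with $r\ge4$ contribute $O(k^2)$, uniformly in the times. Each of the finitely many others is uniformly $O(|k|^\gamma)$.

A root contains at least two lines, so $2+s-J-2c\ge2(b-c)$, that is, $b+J\le\ell+1$. This leaves four types of diagram with $\gamma\le1$. Put $u=\pi\rho|k|\tau$ and $u'=\pi\rho|k|\tau'$. Up to $O(k^2)$ their contributions are as follows.

- One root and no operation: $\ \rho e^{-u-u'}-\big(\frac1\beta-\frac12\big)\frac{|k|}\pi(u+u')e^{-u-u'}$.
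- One cap: $\ \frac{|k|}{\pi\beta}\big(e^{-|u-u'|}-e^{-u-u'}\big)$.
- One split and one root: $\ -\frac{|k|}{2\pi}(u+u')e^{-u-u'}$.
- One split of each initial line, and two roots, formed in two ways: $\ \frac{|k|}\pi uu'e^{-u-u'}$.

The errors are uniform in the times, because $\omega(q)=\pi\rho|q|(1+O(k))$ and $u^je^{-u/2}$ is bounded for each $j$.

*Large distance.* In the limiting system, for band-limited $f$,

$$
\mathbb E\,\xi_\tau(f)\overline{\xi_{\tau'}(f)}=\frac1{2\pi}\int|\hat f(k)|^2S(k;\tau,\tau')\,dk .
$$

Positivity gives $2|S(k;\tau,\tau')|\le S(k;\tau,\tau)+S(k;\tau',\tau')$. Applying (3.6) to $f(x)=e^{ik_0x}\chi(x)$ then shows that $\int|S|$ over unit intervals is uniformly bounded. So $\Theta(k)=\int_0^k\Sigma$ is $O(1+k)$ on the positive axis.

For $k_0\ge2$, apply the two-constants theorem in each half of the disc $|k-k_0|<1$. At points with $|k-k_0|\le\frac12$ the arc has harmonic measure $O(|\mathrm{Im}\,k|)$, so

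$$
|\Theta(k)|\le Ck_0\,e^{Ck_0^2|\mathrm{Im}\,k|}.
$$

Cauchy's estimate on a circle of radius $k_0^{-2}$ shows that every derivative of $\Sigma$ grows at most polynomially on the positive axis.

By density, the covariance of $\xi_\tau(f)$ and $\xi_{\tau'}(g(\cdot-x))$ is therefore $(2\pi)^{-1}\int\hat f(k)\hat g(-k)\Sigma(|k|)e^{ikx}dk$ for all real Schwartz $f,g$. We may integrate by parts any number of times on each half line, and only $k=0$ contributes. The list above gives $\Sigma'(0)=-\pi\rho^2(\tau+\tau')$. Collecting these results, we have the following.

**Theorem 3.** *Let $\beta,\rho>0$. For all finite $\tau,\tau'\ge0$, the series (3.7) for $S(k;\tau,\tau')$ converges at every $k\ne0$, and its sum is an entire function of $|k|$. As $k\to0$, uniformly in $\tau,\tau'\ge0$,*

$$
S=\rho e^{-u-u'}+\frac{|k|}\pi\Big(\frac{e^{-|u-u'|}-(1+u+u')e^{-u-u'}}\beta+uu'e^{-u-u'}\Big)+O(k^2). \tag{4.2}
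$$

*For fixed times and real Schwartz $f,g$, the limiting covariance has a complete asymptotic expansion in powers of $1/x$ as $|x|\to\infty$, which begins*

$$
\mathrm{Cov}\big(\xi_\tau(f),\xi_{\tau'}(g(\cdot-x))\big)=\frac{\rho^2(\tau+\tau')}{x^2}\,\hat f(0)\hat g(0)+O(|x|^{-3}). \tag{4.3}
$$

At equal times, (4.2) follows the whole transition from the Poisson value $\rho$ to the equilibrium value $|k|/\pi\beta$. At finite times the expansion (4.3) has no oscillatory term of any order. In equilibrium at $\beta=2$, by contrast, $S=\min(|k|/2\pi,\rho)$ has a singularity at $|k|=2\pi\rho$ which produces such a term.

### 4.2 Fluctuation formulas

Gaussian limits for linear statistics are known on mesoscopic scales for $\beta=2$ with independent initial points [17]. For general $\beta$ there are results on the global scale, and on mesoscopic scales from regular initial data [18]. The conjectures of [2] follow from (3.5) with $m=2$.

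Let $f$ be a real Schwartz function and $f_\epsilon=f(\epsilon\,\cdot)$. Define $g$ by $\hat g=e^{-\pi\rho|k|\tau}\hat f_\epsilon$. We claim that, uniformly in $N$ and $\tau$,

$$
\mathbb E\,|\xi_\tau(f_\epsilon)-\xi_0(g)|^2=O(\epsilon^{-3/4}),\qquad\epsilon\to0 . \tag{4.4}
$$

Put $\kappa=\epsilon^{5/6}$. Use a smooth even cut-off on the scale $\kappa$ to write $f_\epsilon=f^<+f^>$, with $\hat f^<$ supported in $|k|\le\kappa$ and $\hat f^>$ in $|k|\ge\kappa/2$. Every Schwartz seminorm of $f^>$ decays faster than any power of $\epsilon$. By (3.6), so does $\|\xi_\tau(f^>)\|_{L^2}$, uniformly in $\tau\ge0$.

Set $\hat g^<=e^{-\omega(k)\tau}\hat f^<$, and expand $\mathbb E|\xi_\tau(f^<)-\xi_0(g^<)|^2$ by (3.2). In each of the three second moments the term $r=0$ equals $(\rho/L)\sum_k|\hat g^<|^2$, so these terms cancel. By (3.5), the rest is $O(\epsilon^{-2}\kappa^{3/2})=O(\epsilon^{-3/4})$.

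Finally, $|e^{-\omega(k)\tau}-e^{-\pi\rho|k|\tau}|\le C|k|$ for small $k$, uniformly in $\tau$. Therefore

$$
\mathbb E|\xi_0(g-g^<)|^2=\frac\rho L\sum_{k\in\mathbb Z_h}|\hat g-\hat g^<|^2\le2\,\mathbb E|\xi_0(f^>)|^2+C\epsilon^{-2}\kappa^3=O(1).
$$

This proves (4.4).

Now put $\tau=t/\epsilon$. Then $g(x)=G(\epsilon x)$ for a fixed bounded function $G(x)=O(x^{-2})$. If $\epsilon L$ is bounded below, the periodisation of $g$ is uniformly bounded. So $\epsilon^{1/2}\xi_0(g)$ is a sum of $N$ independent centred variables, each $O(\epsilon^{1/2})$. Covariances of such sums are given by $\mathbb E\,\xi_0(g_1)\xi_0(g_2)=(\rho/L)\sum_k\hat g_1(k)\hat g_2(-k)$. Lindeberg's theorem and (4.4) now yield the following.

**Theorem 4.** *Let $\beta,\rho>0$, let $f_1,\dots,f_m$ be real Schwartz functions, and let $t_1,\dots,t_m\ge0$. Suppose $\epsilon\to0$ and $\epsilon L\to\Lambda\in(0,\infty]$. Then the variables $\epsilon^{1/2}\xi_{t_a/\epsilon}(f_a(\epsilon\,\cdot))$ converge jointly in law to a centred Gaussian vector with covariance*

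$$
\frac\rho\Lambda\sum_{k\in(2\pi/\Lambda)\mathbb Z,\ k\ne0}\hat f_a(k)\hat f_{a'}(-k)\,e^{-\pi\rho|k|(t_a+t_{a'})}. \tag{4.5}
$$

*For $\Lambda=\infty$, $\Lambda^{-1}\sum_k$ is read as $(2\pi)^{-1}\int dk$.*

Since $L$ may grow arbitrarily fast, Theorem 2 shows that the case $\Lambda=\infty$ also holds when the thermodynamic limit is taken first. With $m=2$ and $t_1=0$, this is the conjecture of [2] for the infinite system, up to the normalisation of the Fourier transform. The choice $\epsilon=1/N$, $\Lambda=1/\rho$ gives their conjecture for the circle, for all smooth periodic test functions.

## Appendix

We prove (3.3). The use of weighted supremum norms for an iterated hierarchy goes back to Lanford [19]. The weight below depends on the order $r$, and this is what gives a bound strong enough for all times.

Fix a schedule, and put

$$
M=m+r,\qquad\eta=K/M,\qquad z=K/2\sigma .
$$

Then $z\le\frac12$ and $\pi\rho z^2\le K/4$. For a list $\mathbf q=(q_1,\dots,q_\nu)$ in $\mathbb Z_h$, write $Q=\sum|q_i|$. Every list of open wave numbers that occurs has $\nu\le M$ and $Q\le K$, so

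$$
\sum_i(\eta+|q_i|)\le2K. \tag{A.1}
$$

For symmetric functions of lists define $\langle U,\Psi\rangle=\sum_\nu\frac{h^\nu}{\nu!}\sum_{\mathbf q}U(\mathbf q)\Psi(\mathbf q)$.

Give weight $h$ to the opening of an initial line, $h|w_v|/Q_v$ to a split, $|w_v|/Q_v$ to a join and $N|w_v|/Q_v$ to a cap. After each step of the schedule, define $U\ge0$ as follows: $\langle U,\Psi\rangle$ is the sum, over all choices made so far, of the product of the weights times $\Psi$ of the open wave numbers. At the start, $U$ is the indicator of the empty list. At the end, the contribution of the schedule to (3.3) is $\langle U,P\rangle$, where

$$
P(\mathbf q)=\sum_{\mathcal P}N^{|\mathcal P|}\prod_{B\in\mathcal P}\mathbf 1\Big(\sum_{i\in B}q_i=0\Big).
$$

Opening a line replaces $U$ by $\mathsf OU$, and an operation replaces it by $(\mathsf S+\mathsf J+\mathsf C)U$. Let superscripts denote omitted entries, and let $Q'$ be the value of $Q$ for the argument of $U$. Using symmetry and $hN=2\pi\rho$,

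$$
\begin{aligned}
\mathsf OU(\mathbf q)&=\sum_i\mathbf 1(|q_i|\le\kappa)\,U(\mathbf q^i),\\
\mathsf SU(\mathbf q)&=\sum_{i<j,\ q_iq_j>0}\frac{|q_i|+|q_j|}Q\,U(q_i+q_j,\mathbf q^{ij}),\\
\mathsf JU(\mathbf q)&=\frac1\beta\sum_ih\sum_{q'+q''=q_i}\frac{|q'q''|}{Q'}\,U(q',q'',\mathbf q^i),\\
\mathsf CU(\mathbf q)&=\frac{2\pi\rho}\beta\,h\sum_{q'+q''=0}\frac{|q'q''|}{Q'}\,U(q',q'',\mathbf q).
\end{aligned}
$$

We bound these maps in the norm $\|U\|=\sup U/\Omega$, taken over lists with $\nu\le M$ and $Q\le K$, where

$$
\Omega(\mathbf q)=\frac1{\eta+Q}\prod_i\frac z{\eta+|q_i|}.
$$

Initially $\|U\|=\eta$.

*Opening.* By (A.1) and $\kappa/\eta=M/m$,

$$
\|\mathsf O\|\le\sup\sum_{i:\,|q_i|\le\kappa}\frac{\eta+|q_i|}z\cdot\frac{\eta+Q}{\eta+Q-|q_i|}\le\frac{2K}z\Big(1+\frac\kappa\eta\Big)\le4\sigma e^{M/m}.
$$

*Split.* Here $Q'=Q$. The fraction $(\eta+|q_i|)(\eta+|q_j|)/(\eta+|q_i|+|q_j|)$ is at most each of $\eta+|q_i|$ and $\eta+|q_j|$. Hence

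$$
\|\mathsf S\|\le\sup\frac1{zQ}\sum_{i\ne j}|q_i|(\eta+|q_j|)\le\frac{2K}z=4\sigma .
$$

*Join and cap.* In both cases $q''$ is determined by $q'$, and $Q'\ge\max(Q,|q'|)$. Since $|q'|/(\eta+|q'|)\le Q'/(\eta+Q')$,

$$
h\sum_{q'}\frac{|q'q''|}{Q'(\eta+|q'|)(\eta+|q''|)}\cdot\frac{\eta+Q}{\eta+Q'}\le h\sum_{q'\in\mathbb Z_h}\frac{\eta+Q}{(\eta+\max(Q,|q'|))^2}\le4 .
$$

The last step compares the sum with the integral, the summand being non-increasing in $|q'|$. Together with (A.1) this gives

$$
\|\mathsf J\|\le\frac{8Kz}\beta\le\frac{4K}\beta,\qquad\|\mathsf C\|\le\frac{8\pi\rho z^2}\beta\le\frac{2K}\beta .
$$

After $m$ openings and $r$ operations we therefore have

$$
\|U\|\le\eta\,e^M(4\sigma)^m\big(6(\sigma+K/\beta)\big)^r. \tag{A.2}
$$

*Roots.* For $Q\le K$ we have $\Omega(\mathbf q)\le\eta^{-1}e^M\prod_i(z/\eta)e^{-|q_i|/\eta}$. By the exponential formula for set partitions,

$$
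\langle U,P\rangle\le\frac{\|U\|e^M}\eta\exp\sum_{l\ge1}\frac{a_l}{l!},\qquad
a_l=Nh^l\sum_{q_1+\dots+q_l=0}\ \prod_{i=1}^l\frac z\eta\,e^{-|q_i|/\eta}.
$$

Wave numbers are non-zero, so $a_1=0$. For $l\ge2$, bound the last factor by $z/\eta$, and use $h\sum_{q\in\mathbb Z_h}e^{-|q|/\eta}\le2\eta$ for the others. This gives

$$
a_l\le2\pi\rho\,\frac z\eta\,(2z)^{l-1}\le\frac{4\pi\rho z^2}\eta\le M .
$$

Since $\sum_{l\ge2}1/l!<1$, we conclude that $\langle U,P\rangle\le e^{2M}\|U\|/\eta$.

There are at most $2^M$ schedules. By (A.2), the left side of (3.3) is thus at most

$$
(2e^3)^{m+r}(4\sigma)^m\big(6(\sigma+K/\beta)\big)^r .
$$

As $12e^3<250$, (3.3) follows.
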